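\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\title{\textbf{When Does Gradient Descent with Logistic Loss\\
Find Two-Layer Networks that Generalize?}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study the test error of the two-layer smoothed ReLU networks that gradient descent reaches as it drives the logistic loss to zero. On an XOR mixture of four high-dimensional Gaussians, we show that the outcome is decided by whether the activation is monotone. For the ReLU and every sufficiently close monotone smoothing of it, the test error vanishes as the sample grows. For Swish, GELU and every sufficiently close non-monotone smoothing, the test error stays flat over a polynomial range of sample sizes, and is near chance when the signal is weak. The second statement comes from a closed form for the final network on arbitrary nearly orthogonal data.
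\end{abstract}

\section{Introduction}

Both theory and practice often replace the ReLU by a smooth approximation, and the choice of approximation is usually treated as a detail. For the logistic loss there is a good reason to expect this. The loss reaches zero only as the weights go to infinity, and at that scale every smoothed ReLU looks like the ReLU. Chatterji, Long and Bartlett \cite{CLB21a} proved that gradient descent drives the loss of a fixed-width two-layer network to zero on data from four clusters. They preferred the Huberized ReLU to Swish \cite{RZL17} because it simplified their analysis, and they asked how the final interpolating network generalizes.

In this paper, we answer that question for a high-dimensional version of their four-cluster problem, and find that the answer depends on the approximation. As in \cite{CLB21a}, the output weights are fixed, and the initialization may be large enough that the data are first fitted in the kernel regime.

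Our first result applies to any nearly orthogonal training set. If the activation has a dip, as Swish and GELU \cite{HG16} do, it gives the final classifier in closed form. Up to a small error, this classifier sees each class only through its first two moments.

Our second result concerns the XOR mixture, and is a dichotomy. At any fixed signal-to-noise ratio, and for activations close enough to the ReLU, the final test error tends to zero with the sample size \emph{if and only if the activation is monotone}. Otherwise it tends to an explicit positive constant, which approaches $1/2$ as the signal weakens. In dimension $d$ there is a distribution that ReLU and Huberized ReLU networks learn from $\mathrm{polylog}(d)$ examples, and on which Swish and GELU networks are still at chance with $d^{1/100}$ examples. The failure persists when the non-monotone activation is arbitrarily close to the ReLU in the uniform norm. As far as we know, no separation in test error between smoothed ReLUs was previously known.

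The proofs follow the examples that each hidden unit has ``captured'', in the language of \cite{CLB21a}. A unit grows along the sum of its captured examples. This growth slowly pushes on the examples that it has not captured, and the two kinds of activation respond differently. A dip pushes back with a force that is a constant fraction of the example's own gradient, and this does not weaken as the weights grow. The captured sets therefore stay as they were at initialization, and the network never does more than sum random subsets of the data.

A monotone activation does not push back. A unit that starts with a few more examples from one cluster captures further examples from that cluster, which increases its preference, until it holds the whole cluster. The initial preference is no larger than the noise, so we must compute the leading effect of the noise on the captures rather than bound it. The loss also reweights the examples in response to all of the units at once, which could reverse a preference. We rule this out by comparing units with one another, using the fact that the reweighting keeps their average preference near zero.

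The closest earlier work is that of Xu et al.\ \cite{XWF+24}, who proved that ReLU networks first overfit and then generalize on the XOR mixture. They also trace generalization to an initial imbalance between captured clusters, and they allow label noise, which we do not. In the notation of Section~\ref{s:clusters}, their theorem needs a signal $\nu\ge Cn^{0.51}$ and an initialization much smaller than the first step, and it covers the first $\sqrt n$ steps. We allow $\nu$ to be polynomially small, allow the standard initialization, and follow training to its end.

The general theory of implicit bias \cite{LL20,JT20} was extended to networks such as ours by Cai et al.\ \cite{CWM+24,CZW+25}. That theory describes the limit through the margin problem of the \emph{homogenized} network, under an assumption of uniform convergence of gradients that smoothed ReLUs violate at the kink. All of our networks have the same homogenization, so our results show that it does not determine whether the limit generalizes.

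Section~\ref{s:defs} gives the setting and states the two theorems, which are proved in Sections~\ref{s:proof1} and~\ref{s:proof2}. Section~\ref{s:related} covers other related work, and Section~\ref{s:discussion} discusses what remains open.

\section{Preliminaries and Main Results}\label{s:defs}

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm, $z_+=\max\{z,0\}$ and $z_-=(-z)_+$. The statement $A=A'\pm D$ means $|A-A'|\le D$. The variables $Z,Z_1,Z_2$ are independent standard Gaussians, with distribution function $\Phi$. The positive constants $C$ and $c$ depend only on the activation and may change from line to line. The sample size $n$ always exceeds such a constant, and $o(\cdot)$ refers to $n\to\infty$.

\subsection{The Setting}

\begin{definition}
A differentiable function $\phi$ is a \emph{smoothed ReLU} if, for some $B\ge1$, $\phi'$ is $B$-Lipschitz and $|\phi'(z)-\one_{z>0}|\le Be^{-|z|/B}$ for all $z$. We also admit the ReLU itself, with any $\phi'(0)\in[0,1]$.
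\end{definition}

The Huberized ReLU, softplus and ELU are monotone examples. Swish, $z/(1+e^{-z})$, and GELU, $z\Phi(z)$, are not monotone. For a bandwidth $h>0$, let $\phi_h(z)=h\phi(z/h)$, so that $\phi_h(z)=z_+\pm Ch$. The network and its training loss are
\[
f_V(x)=\sum_{i=1}^{2p}u_i\phi_h(v_i\cdot x),\qquad
L(V)=\frac1n\sum_{s=1}^n\log\big(1+e^{-y_sf_V(x_s)}\big),
\]
where $v_i\in\R^d$, $u_i=1$ for $i\le p$, and $u_i=-1$ for $i>p$. There are no biases. Gradient descent sets $V^{(t+1)}=V^{(t)}-\alpha_t\nabla L(V^{(t)})$. We assume the following throughout.
\begin{itemize}
\item The width satisfies $p\ge n^{100}$. The entries of $V^{(0)}$ are independent $\mathcal N(0,\sigma^2)$, where $1/p\le\sigma\le p^{-1/2}$, and $h\le\sigma$.
\item The step-sizes are positive, $\sum_t\alpha_t=\infty$, and $\alpha_tL(V^{(t)})\le c_0\min\{h,1/p\}$ for a small enough constant $c_0$.
\end{itemize}
The loss will turn out to be decreasing, so small constant step-sizes qualify, as do step-sizes proportional to $1/L$. The choice $h=\sigma=p^{-1/2}$ is the standard network $p^{-1/2}\sum_iu_i\phi(\tilde v_i\cdot x)$ with $\tilde v_i\sim\mathcal N(0,I)$.

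We call the bandwidth \emph{narrow} if $h\le\sigma/d^2$. The choices $h=1/p$ and $\sigma=p^{-1/2-\beta/2}$ of \cite{CLB21a} are narrow once $p\ge d^8$. The ReLU does not depend on $h$, so its bandwidth can always be taken to be narrow.

\subsection{A General Formula}

We say that the activation \emph{has a dip} in either of two cases:
\begin{enumerate}[(D1)]
\item $\phi$ is any non-monotone smoothed ReLU and the bandwidth is narrow;
\item $\phi$ is Swish or GELU, with any $h\le\sigma$.
\end{enumerate}
Let $r_*=0$ in case (D1). In case (D2), let $r_*=hz_*/\sigma$, where $z_*<0$ is the minimizer of $\phi$. Define
\[
\pi_*=\Phi(-r_*),\qquad \varsigma^2=\frac{1-\pi_*}{\pi_*}\in\Big[\frac1{10},1\Big],\qquad
\Psi(z)=\E(z+\varsigma Z)_+ .
\]
For a vector $\rho$, let $Q(\rho)=\|\rho\|\,\Psi\big(\sum_s\rho_s/\|\rho\|\big)$, with $Q(0)=0$.

\begin{theorem}\label{t:general}
Let the labels be arbitrary, and suppose that $\sum_q|x_s\cdot x_q-\one_{s=q}|\le n^{-40}$ for all $s$. With probability at least $1-1/n$, the following hold.
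\begin{enumerate}[(a)]
\item For any smoothed ReLU, $L(V^{(t)})$ decreases to zero.
\item If the activation has a dip, there is a sequence $\tau_t\to\infty$ such that, for every $x\in\R^d$, every limit point of $f_{V^{(t)}}(x)/(p\tau_t)$ equals
\[
Q(\rho^{1})-Q(\rho^{-1})\pm C\max_s|x_s\cdot x|,
\qquad\text{where }\rho^y=(x_s\cdot x)_{s:\,y_s=y}.
\]
\end{enumerate}
\end{theorem}

The quantity $Q(\rho^y)$ depends on class $y$ only through $\sum x_s$ and $\sum x_sx_s^\top$. When $x$ has comparable inner products with many examples, its typical size exceeds the error term by a factor of order $\sqrt n$.

\subsection{Clustered Data}\label{s:clusters}

Let $\mu_1,\mu_{-1}\in\R^d$ be orthogonal, with $\|\mu_y\|^2=\nu/\sqrt d$. An example $(x,y)$ is drawn as
\[
x=\epsilon\mu_y+\xi,\qquad \xi\sim\mathcal N(0,I/d),
\]
where $y$ and $\epsilon$ are uniform signs and $y,\epsilon,\xi$ are independent. The training set consists of $n$ independent examples, and $\err(V)=\Pr[yf_V(x)\le0]$ is the test error. The Bayes error is at most $C\exp(-c\nu\sqrt d)$.

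\begin{theorem}\label{t:clusters}
Let $\gamma=10^{-6}$, $d\ge n^{100}$ and $n^{-\gamma}\le\nu\le n^{\gamma}$. For every smoothed ReLU, the training loss decreases to zero with probability at least $1-2/n$. Moreover, the following hold.
\begin{enumerate}[(a)]
\item If $\phi$ is monotone and the bandwidth is narrow, then with probability at least $1-n^{-c}$,
\[
\limsup_{t\to\infty}\err(V^{(t)})\le\exp(-n^{4/5}).
\]
\item If the activation has a dip, then the expectations of $\liminf_t\err(V^{(t)})$ and of $\limsup_t\err(V^{(t)})$ are both within $n^{-c}$ of
\[
\err_\infty(\nu):=\Pr\Big[\sqrt{1+\nu^2}\,\Psi(Z_1)\le\Psi(Z_2)\Big].
\]
This number is positive for every $\nu$, and is at least $1/2-C\nu^c$.
\item If $\sigma=p^{-1/2}$, then for every smoothed ReLU,
\[
\E\inf\big\{\err(V^{(t)}):L(V^{(t)})\ge\exp(-d^{0.4})\big\}\ge1/2-n^{-c}.
\]
\end{enumerate}
\end{theorem}

For a narrow bandwidth, Parts (a) and (b) together cover every smoothed ReLU. They also compare the ReLU with the usual Swish and GELU at the standard initialization. Taking $\nu=1/\log d$ gives the separation stated in the introduction. Part (c) shows that, from the standard initialization, every network is still at chance long after it has fitted the training set, so the generalization in Part (a) arises late in training. We have not tried to optimize any exponent.

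\section{Proof of Theorem~\ref{t:general}}\label{s:proof1}

We first show that all examples have nearly equal margins at all times. This lets us express the weights in terms of the captured sets alone. These two steps hold for every smoothed ReLU and are used again in Section~\ref{s:proof2}. We then show that a dip freezes the captured sets.

\subsection{Additional Definitions}

Let $I+E$ be the Gram matrix of the inputs, and let $\Delta\in(0,n^{-40}]$ bound the absolute row sums of $E$. Define
\[
z_{is}^t=v_i^{(t)}\cdot x_s,\qquad m_s^t=y_sf_{V^{(t)}}(x_s),\qquad
\lambda_s^t=\frac{\alpha_t}{n(1+e^{m_s^t})},\qquad
\theta_{is}^t=u_iy_s\sum_{t'<t}\lambda_s^{t'}\phi_h'(z_{is}^{t'}).
\]
Then $\lambda_s^t\le\alpha_tL(V^{(t)})\le c_0\min\{h,1/p\}$. Also $v_i^{(t)}=v_i^{(0)}+\sum_s\theta_{is}^tx_s$, so that
\begin{equation}\label{e:z}
z_i^t=z_i^0+\theta_i^t+E\theta_i^t .
\end{equation}
We call the last term the \emph{cross-talk}. Let $g_i=(I+E)^{-1/2}z_i^0/\sigma$. The $g_{is}$ are independent standard Gaussians, whatever the data. Expanding the square root in a power series gives $z_{is}^0=\sigma(g_{is}\pm C\Delta\|g_i\|_\infty)$. Unit $i$ is \emph{tame} if $\|g_i\|_\infty\le\log n$. It is \emph{helpful} for example $s$ if $u_i=y_s$, and \emph{harmful} otherwise.

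Fix $b'>0$ such that $\phi'\ge1/2$ on $[b',\infty)$. In case (D2), let $a=z_*-n^{-2}$ and $b=z_*+n^{-2}$. In all other cases let $b=b'$, and in case (D1) fix $a$ with $\phi'(a)<0$. For Swish and GELU, $\phi'$ is positive to the right of $z_*$ and $\phi''(z_*)>0$. So we always have $\phi'\ge n^{-3}$ on $[b,\infty)$, and if there is a dip then $a<b$ and $\phi'(a)\le-n^{-3}$.

\begin{definition}
Unit $i$ has \emph{captured} example $s$ by step $t$ if it is helpful for $s$ and $z_{is}^{t'}\ge hb$ for some $t'\le t$. Let $\chi_{is}^t$ be the indicator of this event, and let
\[
\pi_s^t=\frac1p\sum_i\chi_{is}^t,\qquad w_{is}^t=\frac{\chi_{is}^t}{\pi_s^t},\qquad
\tau_t=\frac1{np}\sum_s(m_s^t-m_s^0).
\]
\end{definition}

\subsection{Technical Tools}

The first lemma is proved in Appendix~\ref{a:init}.

\begin{lemma}\label{l:init}
With probability at least $1-1/n$, the following hold.
\begin{enumerate}
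\item At most $n^{-10}p$ units are not tame, and $\sum_i\|g_i\|_\infty\le Cp\log n$.
\item For all $s$ and $r$, the fraction of helpful units with $g_{is}>r$ is $\Phi(-r)\pm n^{-10}$.
\item For all $s$, $|m_s^0|\le\frac14\log n$.
\item If there is a dip, then for both labels $y$ and all $\rho\in\R^n$, the average over the units with $u_i=y$ of $\big(\sum_{s:y_s=y}\rho_s\one_{g_{is}>r_*}/\pi_*\big)_+$ is within $\|\rho\|/n$ of its expectation.
\end{enumerate}
\end{lemma}

We call the training process a \emph{good run} if these properties hold, and we assume a good run from now on. The next lemma is a loss-ratio bound of the kind introduced in \cite{CL21,FCB22}. The fact that captured examples stay captured has an analogue for the ReLU in \cite{KCCG23}.

\begin{lemma}\label{l:margins}
For all $t,s,q$,
\[
|m_s^t-m_q^t|\le\log n,\qquad cp\lambda_s^t\le m_s^{t+1}-m_s^t\le Cp\lambda_s^t,\qquad \pi_s^t\ge c .
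\]
The cross-talk changes $z_{is}$ by at most $n^{-38}\lambda_s^t$ in step $t$. The loss decreases to zero, and $\tau_t$ increases to infinity.
\end{lemma}
\begin{proof}
We use induction on $t$. The first inequality at step $t$ gives $\lambda_q^t\le n\lambda_s^t$, which proves the claim about the cross-talk. Thus
\begin{equation}\label{e:step}
z_{is}^{t+1}=z_{is}^t+u_iy_s\lambda_s^t\phi_h'(z_{is}^t)\pm n^{-38}\lambda_s^t .
\end{equation}
By Lemma~\ref{l:init}, at least $cp$ helpful units start with $z_{is}\ge hb'$, and by \eqref{e:step} they remain there. So $\pi_s^t\ge c$.

Without the cross-talk, the step would not decrease any term $u_iy_s\phi_h(z_{is})$ of $m_s$. For the ReLU this follows from monotonicity, and otherwise it holds because $\phi_h'$ is $(B/h)$-Lipschitz and $\lambda_s^t\le h/B$. Each of the $cp$ units above would increase its term by at least $\lambda_s^t/4$. Since $\phi_h$ is Lipschitz, the cross-talk changes $m_s$ by at most $Cn^{-38}p\lambda_s^t$. This proves the bounds on $m_s^{t+1}-m_s^t$. In particular, the increments lie in $(0,1]$ when $c_0$ is small.

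It remains to bound $m_s^{t+1}-m_q^{t+1}$. This is immediate unless $m_s^t-m_q^t\ge\log n-1$. In that case, since $m_q^t\ge m_q^0\ge-\frac14\log n$,
\[
\frac{\lambda_q^t}{\lambda_s^t}\ge\frac{e^{m_s^t-m_q^t}}{1+e^{-m_q^t}}\ge\sqrt n ,
\]
so $m_q$ increases by more than $m_s$ does. This completes the induction.

If some margin stayed bounded, then $\lambda_s^t\ge c'\alpha_t$ for some $c'>0$, and its increments would have an infinite sum. So every margin increases to infinity.
\end{proof}

Since $1/p\le\sigma$, Lemma~\ref{l:margins} gives
\begin{equation}\label{e:clock}
m_s^t/p=\tau_t\pm2\sigma\log n
\qquad\text{and}\qquad
\sum_{t'<t}\lambda_s^{t'}\le C(\tau_t+\sigma\log n).
\end{equation}
The next lemma eliminates the loss and the activation from the description of the weights.

\begin{lemma}\label{l:weights}
Let $\cE_i^t=\sigma\big(\|g_i\|_\infty+n^3+\log(1/\Delta)\big)+\Delta\tau_t$. Then
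\[
\theta_{is}^t=\sum_{t'<t}w_{is}^{t'}(\tau_{t'+1}-\tau_{t'})\pm C\cE_i^t .
\]
\end{lemma}
\begin{proof}
Let $A_{is}^t=\sum_{t'<t}\lambda_s^{t'}\chi_{is}^{t'}$. We first show that
\begin{equation}\label{e:A}
\theta_{is}^t=A_{is}^t\pm C\cE_i^t\qquad\text{and}\qquad\phi_h(z_{is}^t)=A_{is}^t\pm C\cE_i^t .
\end{equation}
By \eqref{e:clock}, the total cross-talk over any interval of steps before $t$ is at most $C\cE_i^t$. Each step moves $z_{is}$ by at most $Ch$. Let $t_0\le\infty$ be the step at which $i$ captures $s$.

Suppose that $t\le t_0$. Then $z_{is}^t\le\max\{z_{is}^0,hb\}+Ch$. For a helpful unit this is by definition, and for a harmful unit it holds because, by \eqref{e:step}, $z_{is}$ decreases whenever it exceeds $hb$. Below the level $-Bh\log(1/\Delta)$ we have $|\phi_h'|\le B\Delta$, so by \eqref{e:clock} the total movement during a stay below this level is at most $C\cE_i^t$. Hence $|z_{is}^t|\le C\cE_i^t$, and \eqref{e:A} follows from \eqref{e:z}.

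From step $t_0$ on, \eqref{e:step} shows that $z_{is}$ increases by at least $n^{-3}\lambda_s^t/2$ in each step. Therefore
\[
\sum_{t\ge t_0}\lambda_s^t\,|\phi_h'(z_{is}^t)-1|\le Cn^3\sum_{t\ge t_0}(z_{is}^{t+1}-z_{is}^t)\,e^{-z_{is}^t/(Bh)}\le Cn^3h .
\]
This gives the first half of \eqref{e:A}. The second half follows from \eqref{e:z}, $\phi_h(z)=z_+\pm Ch$ and $A_{is}^t\ge0$.

Now sum the second half of \eqref{e:A} over the units, with signs $u_iy_s$. By \eqref{e:clock} and Part 1 of Lemma~\ref{l:init},
\[
\sum_{t'<t}\lambda_s^{t'}\pi_s^{t'}=\tau_t\pm C\min_j\cE_j^t .
\]
We have $A_{is}^t=\sum_{t'<t}w_{is}^{t'}\lambda_s^{t'}\pi_s^{t'}$. The sequence $w_{is}^t$ has total variation at most $C$, because $\chi_{is}^t$ and $\pi_s^t\ge c$ are nondecreasing. Summation by parts finishes the proof.
\end{proof}

The indicators $\chi_{is}^t$ are eventually constant. So $V^{(t)}/\tau_t$ is bounded, and each of its limit points has the form
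\begin{equation}\label{e:limit}
\bar v_i=\sum_s\bar\theta_{is}x_s,\qquad\bar\theta_{is}=w_{is}^\infty\pm C\Delta .
\end{equation}
Along the corresponding subsequence, $f_{V^{(t)}}(x)/(p\tau_t)$ tends to $\bar f(x)=\frac1p\sum_iu_i(\bar v_i\cdot x)_+$ for every $x$.

\begin{lemma}\label{l:pin}
If the activation has a dip and $z_{is}^0\le ha$, then unit $i$ never captures example $s$.
\end{lemma}
\begin{proof}
We may assume that $i$ is helpful for $s$. The map $z\mapsto z+\lambda_s^t\phi_h'(z)$ is nondecreasing, since $\lambda_s^t\le h/B$. So if $z_{is}^t\le ha$, then \eqref{e:step} gives $z_{is}^{t+1}\le ha-n^{-3}\lambda_s^t+n^{-38}\lambda_s^t\le ha$.
\end{proof}

\subsection{The Proof}

Part (a) is contained in Lemma~\ref{l:margins}. For Part (b), note that $d\ge n$, so both $ha/\sigma$ and $hb/\sigma$ equal $r_*\pm Cn^{-2}$. By Lemma~\ref{l:pin}, a tame helpful unit with $|g_{is}-r_*|>Cn^{-2}$ has $\chi_{is}^\infty=\one_{g_{is}>r_*}$. Lemma~\ref{l:init} then gives $\pi_s^\infty=\pi_*\pm Cn^{-2}$ and, for each $s$,
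\[
\frac1p\sum_i\Big|\bar\theta_{is}-\one_{u_i=y_s}\frac{\one_{g_{is}>r_*}}{\pi_*}\Big|\le Cn^{-2}.
\]
Let $\rho_s=x_s\cdot x$. By Part 4 of Lemma~\ref{l:init},
\[
\bar f(x)=\sum_{y=\pm1}y\;\E\Big(\sum_{s:y_s=y}\rho_s\frac{\one_{g_{1s}>r_*}}{\pi_*}\Big)_+\pm C\|\rho\|_\infty .
\]
The inner sum has mean $\sum_s\rho^y_s$ and variance $\varsigma^2\|\rho^y\|^2$. We apply the following normal approximation \cite[Chapter 3]{CGS11}. If the $X_s$ are independent and centered, with total variance $v$, then the Wasserstein-1 distance satisfies
\begin{equation}\label{e:stein}
W_1\Big(\sum_sX_s,\sqrt v\,Z\Big)\le\frac Cv\sum_s\E|X_s|^3 .
\end{equation}
Here the right side is at most $C\|\rho\|_\infty$, so the expectation is $Q(\rho^y)\pm C\|\rho\|_\infty$. \qed

\section{Proof of Theorem~\ref{t:clusters}}\label{s:proof2}

Parts (b) and (c) follow quickly from Section~\ref{s:proof1}. Most of this section is devoted to Part (a).

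By Gaussian tail bounds, with probability at least $1-1/n$, each class has at least $n/3$ examples and, for all $s,q,y$,
\begin{equation}\label{e:data}
|\xi_s\cdot\xi_q-\one_{s=q}|\le\frac{\log n}{\sqrt d},\qquad
|\xi_s\cdot\mu_y|\le\frac{\sqrt\nu\log n}{d^{3/4}} .
\end{equation}
We add these properties to the definition of a good run. They allow us to take $\Delta=d^{-0.48}$, so the loss decreases to zero.

\subsection{Proof of Parts (b) and (c)}

We have $\Psi'(z)=\Phi(z/\varsigma)\ge ce^{-C\ell^2}$ for $z\ge-\ell$. So for an interval $J$ of length $\ell_0\le1$,
\begin{equation}\label{e:anti}
\Pr[\Psi(Z)\in J]\le\min_{\ell\ge0}\big(e^{-\ell^2/2}+C\ell_0e^{C\ell^2}\big)\le C\ell_0^{\,c}.
\end{equation}
Let $x=\epsilon\mu_y+\xi$ be a test point. We have $\sqrt d\,(x_s\cdot\xi)_s=(I+E)^{1/2}\tilde g$, where $\tilde g$ is a standard Gaussian vector independent of the training process. By \eqref{e:data}, except with probability $C/n$,
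\[
\sqrt d\;x_s\cdot x=\tilde g_s+\nu\epsilon\epsilon_s\one_{y_s=y}\pm n^{-10}\qquad\text{for all }s .
\]
Given the labels, the main terms are independent and centered. Their variance is $1+\nu^2$ in class $y$ and $1$ in the other class. We apply \eqref{e:stein} and Markov's inequality to their sum over each class, and concentration to their norms and to the class sizes. The function $Q$ is Lipschitz in the sum and the norm. So Theorem~\ref{t:general} gives a coupling under which, except with probability $n^{-c}$, every limit $\bar f$ satisfies
\[
\sqrt{2d/n}\;y\bar f(x)=\sqrt{1+\nu^2}\,\Psi(Z_1)-\Psi(Z_2)\pm n^{-1/3}.
\]
By \eqref{e:anti}, the error term can affect the sign only with probability $n^{-c}$. Fatou's lemma now gives the first claim of Part (b).

The number $\err_\infty(\nu)$ is positive because $\Psi$ is unbounded. It equals $1/2$ at $\nu=0$. Since $(\sqrt{1+\nu^2}-1)\Psi(Z_1)\le C\nu^2(1+|Z_1|)$, the lower bound follows from \eqref{e:anti} applied to $Z_2$.

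For Part (c), suppose that $L(V^{(t)})\ge\exp(-d^{0.4})$. Then some margin is at most $d^{0.4}$, and Lemma~\ref{l:margins} gives $|\theta_{is}^t|\le Cd^{0.4}/p$ for all $i,s$. Except with probability $C/n$, for all such $t$,
\[
|f_{V^{(t)}}(x)-f_{V^{(0)}}(x)|\le Cd^{0.4}\sum_s|x_s\cdot x|\le d^{-0.08}.
\]
Fix a test point with $1/2\le\|x\|\le2$. Pairing unit $i$ with unit $p+i$ writes $f_{V^{(0)}}(x)$ as a sum of $p$ independent symmetric variables. Each has variance at least $c/p$ and third absolute moment at most $Cp^{-3/2}$. By the Berry--Esseen theorem, $yf_{V^{(0)}}(x)\le-d^{-0.08}$ with probability at least $1/2-n^{-c}$. \qed

\subsection{Reduction to a Capture Process}

From now on, $\phi$ is monotone and the bandwidth is narrow. The two classes are treated identically, so we consider the positive one. We condition on the labels. The indices $s,q$ range over the $N\ge n/3$ positive examples, and $i,j$ range over the $p$ units that are helpful for them. We refer to $\{s:\epsilon_s=\epsilon\}$ as cluster $\epsilon$. By Lemma~\ref{l:init}, $\pi_s\ge1/2-Cn^{-10}$, so $w_{is}\le3$.

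Assign to step $t$ the time $T^{(t)}=N\nu\tau_t/(\sigma\sqrt d)$, and regard $\chi,\pi,w$ as right-continuous step functions of $T\in[0,\infty)$. Define $G_{sq}=\frac{\sqrt d}{N\nu}(\xi_s\cdot\xi_q-\one_{s=q})$ and
\[
P_i^\epsilon=\frac1N\sum_{s:\epsilon_s=\epsilon}w_{is},\qquad U_i=P_i^{+}-P_i^{-},\qquad
M_i(T)=\int_0^TU_i,\qquad H_{is}(T)=\epsilon_sM_i(T)+\int_0^T(Gw_i)_s .
\]
Informally, $M_i$ is the component of unit $i$ along $\mu_1$, and $H_{is}$ is the cross-talk. If cluster $\epsilon$ has $N_\epsilon$ examples, the definition of $w$ gives
\begin{equation}\label{e:mean}
\frac1p\sum_iP_i^\epsilon=\frac{N_\epsilon}N\qquad\text{at all times}.
\end{equation}

The next lemma is the only place where monotonicity is used.

\begin{lemma}\label{l:rule}
Let $\eta=n^{-11}$. Let $\underline\chi_{is}(T)$ indicate that $g_{is}+H_{is}(T')\ge\eta(1+T')$ for some $T'\le T$, and define $\overline\chi_{is}(T)$ in the same way with $-\eta$ in place of $\eta$. For every tame unit, $\underline\chi_{is}\le\chi_{is}\le\overline\chi_{is}$.
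\end{lemma}
\begin{proof}
We claim that for $T\in[T^{(t)},T^{(t+1)})$,
\[
z_{is}^t/\sigma=g_{is}+H_{is}(T)+\theta_{is}^t/\sigma\pm n^{-20}(1+T).
\]
To see this, substitute Lemma~\ref{l:weights} into the cross-talk in \eqref{e:z}. The error from that lemma is at most $C\Delta\cE_i^t/\sigma\le Cd^{-0.48}(n^3+\log d)+Cd^{-0.46}T$. By \eqref{e:data}, the terms of $E$ that involve $\xi_s\cdot\mu_y$ contribute at most $CTd^{-1/4}\nu^{-1/2}\log n$. Replacing $z_{is}^0/\sigma$ by $g_{is}$ costs $C\Delta\log n$. Finally, $T-T^{(t)}\le Cn\nu/\sqrt d$ and $|\dot H_{is}|\le n$.

Since $\phi$ is monotone, $\theta_{is}^t\ge0$. So $g_{is}+H_{is}(T)\ge\eta(1+T)$ implies $z_{is}^t\ge\sigma\eta/2\ge hb$. This proves the lower bound.

Now suppose that $\overline\chi_{is}(T)=0$. We show by induction that $z_{is}^t\le-\sigma\eta/2$ whenever $T^{(t)}\le T$. If this holds before step $t$, then narrowness and \eqref{e:clock} give
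\[
\theta_{is}^t\le Ce^{-\eta d^2/(2B)}(\tau_t+\sigma\log n)\le\sigma\eta(1+T^{(t)})/4 ,
\]
and the claim above gives the bound at step $t$. Hence $\chi_{is}(T)=0$.
\end{proof}

We fix the parameters
\[
\beta=10^{-4},\quad k=\Phi'(0),\quad\omega=\sqrt{\frac{34\beta\log n}{N}},\quad\delta=n^{-300\beta},\quad
T_\star=\log^6n,\quad\bar\zeta=\frac{\log n}{\nu\sqrt n}.
\]
The symbol $\Lambda$ denotes a factor of size at most $(\log n)^Cn^{3\gamma}$, which may change from line to line. In particular, $\Lambda\le n^{\beta/10}$. Define
\[
\chi_{is}^0=\one_{g_{is}>0},\qquad\zeta_i=2G\chi_i^0,\qquad
\omega_i^\epsilon=\frac1N\sum_{s:\epsilon_s=\epsilon}\mathrm{sign}(g_{is}),\qquad\omega_i=\omega_i^+-\omega_i^- .
\]
Thus $\omega_i$ is the initial preference of unit $i$, and $\zeta_{is}$ is the initial drift caused by the noise. For the rest of this section, $\chi^0$ has this meaning, and (R1) below makes it agree with $\chi$ at time zero. Let $\zeta\sim\mathcal N(0,2/(N\nu^2))$. Let $\psi^\epsilon(T)$ be the vector with entries $\one_{\epsilon_s=\epsilon}(1/\pi_s(T)-2)$, rounded to the nearest multiple of $1/n$.

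\begin{definition}
A tame unit $i$ is \emph{regular} if it has the following properties.
\begin{enumerate}[(R1)]
\item For all $s$, $|g_{is}|>\eta$ and $|\zeta_{is}|\le\bar\zeta$.
\item For all signs $\epsilon$, all $r\ge0$ and all intervals $J$, the fraction of the $N$ examples that have $\epsilon_s=\epsilon$, $-r\le g_{is}<0$ and $\zeta_{is}\in J$ is
\[
\tfrac12\big(\Phi(r)-\tfrac12\big)\Pr[\zeta\in J]\pm\big(\sqrt{\min\{r,1\}/n}+1/n\big)\log^2n .
\]
\item If $\psi$ is the indicator of a cluster, or is one of the vectors $\psi^\epsilon(T)$, then for all $r$,
\[
\Big|\frac1N\sum_s\psi_s\big(\one_{g_{is}\ge-r}-\Phi(r)\big)\Big|\le\|\psi\|_\infty\frac{\log n}{\sqrt n}.
\]
\end{enumerate}
A regular unit is \emph{ordinary} if $|\omega_i|\le\omega$, and is an \emph{$\epsilon$-leader} if $\epsilon\omega_i\ge4\omega$.
\end{definition}

By (R3), a regular unit has $|\omega_i^\epsilon|\le\Lambda n^{-1/2}$. The next lemma is proved in Appendix~\ref{a:regular}.

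\begin{lemma}\label{l:regular}
With probability at least $1-n^{-c}$, the run is good and the following hold.
\begin{enumerate}
\item $|N_+-N_-|\le\omega N$, and $\|G_{SS}\|_{op}\le\sqrt{|S|}\log n/(n\nu)$ for every set $S$ of examples.
\item At least $(1-n^{-4})p$ units are regular, at least $(1-4n^{-17\beta})p$ are ordinary, and for each $\epsilon$ at least $\delta p$ are $\epsilon$-leaders.
\end{enumerate}
\end{lemma}

We assume these properties from now on. By \eqref{e:mean}, the average of $U_i$ over all units is at most $\omega$ in absolute value, and its average over the regular units is at most $2\omega$.

\subsection{Analysis of the Capture Process}

For a continuous path $M$ with $M(0)=0$, define
\[
\cA[M](T)=\E\,\Phi\Big(\max_{T'\le T}\big(M(T')+T'\zeta\big)\Big).
\]
This is the expected fraction of a cluster that is captured when the signal pushes on it by $M$. It is at least $1/2$, it is monotone in the path, and
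\begin{equation}\label{e:Aapprox}
\cA[M](T)=\Phi\big(\max_{[0,T]}M\big)\pm\Lambda n^{-1/2}\qquad\text{for }T\le T_\star .
\end{equation}
Let
\[
\ell_\epsilon(T)=\frac1N\sum_{s:\epsilon_s=\epsilon}\frac1{\pi_s(T)}\in\Big[\frac12-\omega,\,1+2\omega\Big],\qquad
R(T)=\min\big\{1,\;n^{-1/2+\beta}e^{(k+\beta)T}\big\}.
\]
The next lemma says that all regular units obey the same scalar equation, apart from their initial preferences.

\begin{lemma}\label{l:field}
For every regular unit $i$, sign $\epsilon$ and time $T\le T_\star$,
\begin{align}
\frac1N\sum_{s:\epsilon_s=\epsilon}(\chi_{is}-\chi_{is}^0)&=\tfrac12\big(\cA[\epsilon M_i]-\tfrac12\big)\pm n^{-1/9}R,\label{e:count}\\
P_i^\epsilon&=\omega_i^\epsilon+\ell_\epsilon\,\cA[\epsilon M_i]\pm n^{-1/9}R,\label{e:P}
\end{align}
and \eqref{e:count} also holds with $\overline\chi$ in place of $\chi$. Moreover $|U_i|\le3R$ and $\ell_\epsilon\ge1-\Lambda R$, and $|M_i|\le R$ as long as $R<1$.
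\end{lemma}
\begin{proof}
Suppose that at every time before $T$ at which $R<1$, every regular unit has
\begin{equation}\label{e:boot}
|M_j|\le R\qquad\text{and}\qquad\|\chi_j-\chi_j^0\|_1\le NR .
\end{equation}
We prove the lemma at time $T$ and, if $R(T)<1$, we prove \eqref{e:boot} at time $T$ with $o(R)$ in place of $R$. This suffices, since $M_j$ is continuous and $\chi_j$ is a right-continuous step function. Write $R=R(T)\ge n^{-1/2+\beta}$.

\emph{Step 1: the noise is nearly linear in time.} Averaging \eqref{e:boot} over the units gives $\sum_s|\pi_s-1/2|\le CNR$ before time $T$. Hence $\|w_i-2\chi_i^0\|_1\le CNR$. Also $\|w_i-2\chi_i^0\|_\infty\le3$. So $(w_i-2\chi_i^0)/C$ is a convex combination of vectors in $\{0,\pm1\}^N$ with at most $K=\lceil NR\rceil$ nonzero entries. For any set $S$ of at most $K$ examples, Part 1 of Lemma~\ref{l:regular} gives
\[
\|(G(w_i-2\chi_i^0))_S\|\le\frac{CK\log n}{n\nu}\le\Lambda R .
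\]
Let $\Xi_{is}=\int_0^T|(G(w_i-2\chi_i^0))_s|$. Integrating gives $\sum_{s\in S}\Xi_{is}^2\le\Lambda R^2$ for every such $S$. Therefore $\Xi_{is}\le\Lambda R$ for all $s$. Since $\Lambda n^{1/4}<K$, we also have $\Xi_{is}\le n^{-1/8}R$ outside an exceptional set of at most $\Lambda n^{1/4}\le Nn^{-1/8}R$ examples. For $T'\le T$,
\begin{equation}\label{e:H}
H_{is}(T')=\epsilon_sM_i(T')+T'\zeta_{is}\pm\Xi_{is}.
\end{equation}

\emph{Step 2: counting captures.} Let $Y(z)=\max_{T'\le T}(\epsilon M_i(T')+T'z)$. Consider a non-exceptional example in cluster $\epsilon$. By Lemma~\ref{l:rule}, (R1) and \eqref{e:H},
\begin{equation}\label{e:sandwich}
\chi_{is}=\overline\chi_{is}=\one_{g_{is}\ge-Y(\zeta_{is})}\qquad\text{unless}\qquad|g_{is}+Y(\zeta_{is})|\le2n^{-1/8}R .
\end{equation}
Divide $[-\bar\zeta,\bar\zeta]$ into $\lceil n^{1/8}\rceil$ equal intervals. The function $Y$ is $T$-Lipschitz, so it varies by at most $n^{-1/8}R$ on each of them. If $R<1$, it is at most $2R$ on all of them. On each interval, we bound the number of new captures from above and below using (R2). The sampling errors add up to at most
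\[
Cn^{1/8}\sqrt{R/n}\,\log^2n\le\Lambda n^{-1/8}R ,
\]
and $\Pr[|\zeta|>\bar\zeta]\le n^{-10}$. This proves \eqref{e:count} for both $\chi$ and $\overline\chi$, with error $\Lambda n^{-1/8}R$.

\emph{Step 3: the weights.} If $R<1$, then \eqref{e:H} gives $|H_{js}|\le\Lambda R$ up to time $T$ for every regular $j$. By Lemma~\ref{l:rule} and Part 2 of Lemma~\ref{l:init}, $\pi_s\le1/2+\Lambda R$. Thus $\|\psi^\epsilon\|_\infty\le\Lambda R$ and $\ell_\epsilon\ge1-\Lambda R$. These two bounds are trivial if $R=1$.

Let $r=\max_{[0,T]}\epsilon M_i$, and note that $Y(\zeta_{is})=r\pm T\bar\zeta$. By \eqref{e:sandwich}, and (R3) for the indicator of the cluster, $\chi_{is}=\one_{g_{is}\ge-r}$ for all but $\Lambda n^{-1/8}N$ examples in cluster $\epsilon$. Now (R3) for $\psi^\epsilon$ and \eqref{e:Aapprox} give
\[
\frac1N\sum_{s:\epsilon_s=\epsilon}\Big(\frac1{\pi_s}-2\Big)\chi_{is}=\Big(\ell_\epsilon-\frac{2N_\epsilon}N\Big)\cA[\epsilon M_i]\pm\Lambda n^{-1/8}R .
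\]
By Step 2,
\[
\frac2N\sum_{s:\epsilon_s=\epsilon}\chi_{is}=\omega_i^\epsilon+\frac{N_\epsilon}N+\cA[\epsilon M_i]-\frac12\pm\Lambda n^{-1/8}R .
\]
Adding these proves \eqref{e:P}, because the leftover term $(1-2N_\epsilon/N)(\cA[\epsilon M_i]-1/2)$ is at most $C\omega R$ in absolute value.

\emph{Step 4: the growth rate.} The bound $|U_i|\le3R$ is trivial if $R=1$, so let $R<1$. Define
\[
W(T)=\max_j\max_{[0,T]}M_j+\max_j\max_{[0,T]}(-M_j),
\]
with $j$ ranging over the regular units. By \eqref{e:Aapprox} and \eqref{e:P}, any two regular units satisfy
\[
U_i-U_j\le(1+2\omega)kW+\Lambda n^{-1/2}+4n^{-1/9}R .
\]
The average of $U_j$ is at most $2\omega$ in absolute value, so up to time $T$,
\[
\dot W\le(\max_jU_j)_++(\min_jU_j)_-\le(k+\beta/2)W+\Lambda n^{-1/2}+4n^{-1/9}R .
\]
Since $R$ grows at the rate $k+\beta$, Gr\"onwall's inequality gives $W=o(R)$. Hence $|M_j|$ and $|U_j|$ are $o(R)$. By \eqref{e:count}, $\|\chi_j-\chi_j^0\|_1=o(NR)$.
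\end{proof}

Define $F[M]=\ell_+\cA[M]-\ell_-\cA[-M]$. By \eqref{e:P}, every regular unit satisfies
\begin{equation}\label{e:ode}
\dot M_i=\omega_i+F[M_i]\pm2n^{-1/9}R\qquad\text{on }[0,T_\star].
\end{equation}
The coefficients $\ell_\pm$ depend on the whole network, but they are the same for all units. Also $F[M](T)-F[M'](T)\le\max_{[0,T]}(M-M')_+$, so $F$ is monotone and Lipschitz in the path. We now show that leaders never change direction, and that they capture nearly all of their preferred cluster.

\begin{lemma}\label{l:lead}
Every $\epsilon$-leader has $\epsilon M_i\ge0$ on $[0,T_\star]$, and $\epsilon M_i(T_\star)\ge\log n$.
\end{lemma}
\begin{proof}
By symmetry, take $\epsilon=+1$. Let $X$ be the solution of
\[
\dot X=4\omega+F[X]-2n^{-1/9}R,\qquad X(0)=0 .
\]
Derivatives are taken from the right, and all of them are right-continuous. By \eqref{e:ode} and Gr\"onwall's inequality, every leader has $M_i\ge X$. It therefore suffices to prove the two claims for $X$.

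\emph{Step 1: a growing gap.} Let $T_0=25\beta\log n$, and let $T_1\le1.26\log n$ be the time at which $R=n^{-\beta}$. Let $\kappa(T)=k-2\beta$ on $[T_0,T_1)$, and $\kappa(T)=1/25$ elsewhere. Define $D$ by $\dot D=\kappa D+\omega$ and $D(0)=0$. Then $D(T_0)\ge n^{-1/2+\beta}$ and $D+\omega\ge n^{-1/2}\exp(\int\kappa)$. For $T\le T_1$, this gives
\[
\frac R{D+\omega}\le n^\beta\exp(0.4\,T_0+3\beta T_1)\le n^{15\beta}.
\]
After $T_1$, $R$ grows only by a further factor $n^\beta$. So at all times,
\begin{equation}\label{e:ratio}
R\le n^{16\beta}(D+\omega).
\end{equation}

We claim that, until $X$ reaches $1$, the path $X-D$ is nondecreasing and every ordinary unit has $M_j\le X-D$. Suppose that this holds on $[0,T]$, and let $\Gamma=F[X]-F[X-D]$ at time $T$. We first show that
\begin{equation}\label{e:gain}
\Gamma\ge\ell_+\big(\cA[X]-\cA[X-D]\big)\ge(\kappa+\beta)D .
\end{equation}
Both $X$ and $X-D$ are nondecreasing. So when $0\le\zeta\le\bar\zeta$, both maxima in the definition of $\cA$ are attained at $T$, and lie in $[0,1+o(1)]$. This event has probability at least $0.49$, and $\Phi'(1)>0.24$, so the middle term of \eqref{e:gain} is at least $0.49^2\cdot0.24\,D\ge D/20$. This is enough outside $[T_0,T_1)$. Inside that interval, Lemma~\ref{l:field} gives $X\le R\le n^{-\beta}$ and $\ell_+\ge1-o(1)$. Then \eqref{e:Aapprox} bounds the middle term below by $(k-o(1))D-\Lambda n^{-1/2}\ge(k-\beta)D$.

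By \eqref{e:ode} and the monotonicity of $F$, every ordinary unit has
\begin{equation}\label{e:bulk}
U_j\le\omega+F[X-D]+2n^{-1/9}R=\dot X-3\omega-\Gamma+4n^{-1/9}R .
\end{equation}
The average of $U_j$ over all units is at least $-\omega$. The units that are not ordinary contribute at most $Cn^{-17\beta}R$ to this average. So the right side of \eqref{e:bulk} is at least $-1.1\omega-Cn^{-17\beta}R$. By \eqref{e:ratio} and \eqref{e:gain},
\[
\dot X\ge1.9\,\omega+(\kappa+\beta)D-o(D+\omega)>\dot D .
\]
The same two inequalities and \eqref{e:bulk} give $\dot X-\dot D-U_j\ge2\omega+\beta D-o(D+\omega)>0$. These strict inequalities extend the claim beyond $T$, which proves it.

Since $X\ge D$, the path $X$ first reaches $1$ at a time $T_2\le C\log n$. Leaders then have $M_i\ge1$, so $R(T_2)=1$, and \eqref{e:ratio} gives $D(T_2)\ge n^{-17\beta}$. While $M_j\le X$, equation \eqref{e:ode} shows that $X-M_j$ decreases at a rate of at most $4n^{-1/9}$. Hence every ordinary unit has $M_j\le X$ on all of $[0,T_\star]$.

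\emph{Step 2: from $1$ to $\log n$.} Let $\bar a_\epsilon(T)$ be the average of $\cA[\epsilon M_j]$ over the regular units. It is nondecreasing in $T$. Averaging \eqref{e:P} and using \eqref{e:mean},
\begin{equation}\label{e:ell}
\ell_\epsilon\bar a_\epsilon=\tfrac12\pm Cn^{-1/9}.
\end{equation}
Therefore $F[X]=\ell_+(\cA[X]-\bar a_+)+\ell_-(\bar a_--\cA[-X])\pm Cn^{-1/9}$. After $T_2$ we have $\cA[X]\ge0.8$, and Step 1 gives $\cA[X]\ge\bar a_+-Cn^{-17\beta}$. As long as $X$ has been nonnegative, $\cA[-X]\le1/2+\Lambda n^{-1/2}$, and so
\begin{equation}\label{e:late}
\dot X\ge0.4\,(0.8-\bar a_+)_++0.4\,(\bar a_--\tfrac12)-n^{-\beta}.
\end{equation}
In particular $X$ loses at most $T_\star n^{-\beta}=o(1)$ after $T_2$, so it stays positive and \eqref{e:late} holds up to $T_\star$.

Let $T_3=\log^2n$. If $\bar a_+(T_3)\le0.7$, then $\dot X\ge0.03$ on $[T_2,T_3]$, and we are done. Otherwise, let $r_j^\epsilon=\max_{[0,T_3]}\epsilon M_j$. All averages below are over the regular units. By \eqref{e:Aapprox}, the average of $r_j^+$ is at least $0.4$. Since $|\dot M_j|\le3$, we have $\int_0^{T_3}(M_j)_+\ge(r_j^+)^2/6$, and the average of the right side is at least $0.02$. The average of $\int_0^{T_3}M_j$ is $o(1)$, so the average of $\int_0^{T_3}(M_j)_-$ is at least $0.01$. Thus the average of $r_j^-$ is at least $0.01/T_3$.

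As $r_j^-\le3T_3$, concavity gives $\Phi(r_j^-)-1/2\ge r_j^-/(9T_3)$. It follows that $\bar a_-(T_3)-1/2\ge c/\log^4n$. By \eqref{e:late}, $\dot X\ge c/\log^4n$ on $[T_3,T_\star]$, and so $X(T_\star)\ge\log n$.
\end{proof}

Lemma~\ref{l:field} does not apply after $T_\star$, and the noise eventually becomes large. The last lemma shows that the leaders stay ahead of it forever.

\begin{lemma}\label{l:forever}
Every $\epsilon$-leader has $\epsilon U_i(T)\ge\delta/5$ for all $T\ge T_\star$.
\end{lemma}
\begin{proof}
Take $\epsilon=+1$, and recall that $\delta=n^{-0.03}$. By Lemma~\ref{l:lead} and \eqref{e:count}, at time $T_\star$ unit $i$ has captured at least $(1/2-Cn^{-1/9})N$ examples of cluster $+$. Since $\pi_s\le1$,
\[
P_i^+(T)\ge\tfrac12-Cn^{-1/9}\qquad\text{for all }T\ge T_\star .
\]
Applying Lemma~\ref{l:lead} to the leaders of the opposite sign gives $\bar a_-(T_\star)\ge1/2+\delta/3$. So $\ell_-(T_\star)\le1-\delta/2$ by \eqref{e:ell}. As $M_i\ge0$ on $[0,T_\star]$, equation \eqref{e:P} yields
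\[
P_i^-(T_\star)\le\tfrac12-\delta/4+Cn^{-1/9}.
\]
Each $\pi_s$ is nondecreasing, so $P_i^-$ can increase only through new captures.

Let $\mathcal B$ be the set of $s$ such that $|(Gw_i(T))_s|>\delta^2$ for some $T\ge0$. The path $w_i$ has total variation at most $CN$ in $\ell_1$, and the entries of $G$ are at most $\Lambda/n$. So there are at most $\Lambda\delta^{-2}$ values of $w_i$ such that every $Gw_i(T)$ is within $\delta^2/2$, in every coordinate, of the image of one of them. Each image has Euclidean norm at most $\Lambda$, so it has at most $\Lambda\delta^{-4}$ coordinates larger than $\delta^2/2$. Hence $|\mathcal B|\le n^{1/5}$.

We have $M_i(T)>2\delta^2T$ at $T=T_\star$. Consider an example $s\notin\mathcal B$ in cluster $-$ with $\overline\chi_{is}(T_\star)=0$. For as long as $M_i(T)\ge2\delta^2T$, it has
\[
g_{is}+H_{is}(T)\le-\delta^2T<-\eta(1+T),
\]
so it is not captured, by Lemma~\ref{l:rule}. By \eqref{e:count}, $\chi_i(T_\star)$ and $\overline\chi_i(T_\star)$ differ on at most $2n^{-1/9}N$ examples of this cluster. So throughout this period,
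\[
U_i\ge\delta/4-Cn^{-1/9}\ge\delta/5>2\delta^2 .
\]
The period therefore never ends.
\end{proof}

\subsection{Proof of Part (a)}

Assume that the conclusions of Lemma~\ref{l:regular} hold for both classes, and let $\bar V$ be a limit point of $V^{(t)}/\tau_t$. By \eqref{e:limit} and \eqref{e:data},
\[
\bar v_i\cdot\mu_1=\frac{N\nu}{\sqrt d}\big(U_i(\infty)\pm n^{-10}\big)\quad(i\le p),\qquad
|\bar v_i\cdot\mu_1|\le\frac{N\nu}{\sqrt d}\,n^{-10}\quad(i>p).
\]
There are at least $\delta p$ leaders of each sign. So Lemma~\ref{l:forever}, applied to each class, gives
\[
y\bar f(\epsilon\mu_y)\ge c\,\delta^2n\nu/\sqrt d\qquad\text{for all signs }y,\epsilon .
\]
Next, $|\bar f(\epsilon\mu_y+\xi)-\bar f(\epsilon\mu_y)|\le\frac1p\sum_i|\bar v_i\cdot\xi|$, and $\|\bar v_i\|\le C\sqrt n$. As a function of the standard Gaussian vector $\sqrt d\,\xi$, the right side has mean and Lipschitz constant at most $C\sqrt{n/d}$. By Gaussian concentration,
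\[
\Pr[y\bar f(x)\le0]\le\exp(-c\,\delta^4\nu^2n)\le\exp(-n^{4/5}).
\]
Finally, choose a subsequence along which $\err(V^{(t)})$ tends to its limit superior and $V^{(t)}/\tau_t$ converges. Fatou's lemma bounds that limit by $\Pr[y\bar f(x)\le0]$. \qed

\section{Additional Related Work}\label{s:related}

The convergence theorem of \cite{CLB21a} was extended to deep networks, and to Swish, in \cite{CLB21b}. Petit, Poon and Peyr\'e \cite{PPP26} treat global convergence for wide networks with GELU and Swish activations. These papers concern the training loss, and by Theorem~\ref{t:general}(a) that loss tends to zero on both sides of our dichotomy.

The implicit bias of ReLU and leaky ReLU networks on nearly orthogonal data is studied in \cite{FVB+23,KCG23}. Refinetti et al.\ \cite{RGKZ21} use the XOR mixture to separate networks from kernel methods. Frei, Chatterji and Bartlett \cite{FCB23} show that ReLU networks amplify weak random features on XOR clusters with a strong signal. Meng, Zou and Cao \cite{MZC24} handle weak signals with convolutional networks in which the signal and the noise occupy separate patches. Glasgow et al.\ \cite{GWWM23} study the generalization of maximum-margin networks on XOR data, rather than the path of gradient descent.

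Delayed generalization has been proved with weight decay, for diagonal linear networks and matrix completion \cite{LJL+24} and for ridge regression \cite{XVS26}. In Theorem~\ref{t:clusters} it occurs without regularization.

The mechanism of Lemma~\ref{l:pin} resembles the way in which small oscillations of an energy produce dry friction in its gradient flow \cite{ACJ96}.

\section{Discussion}\label{s:discussion}

We showed that a bounded modification of the ReLU, however small, can decide whether the final interpolating network generalizes, and that on high-dimensional XOR data the deciding property is monotonicity.

Our results have several limits. The networks have fixed output weights and no biases, and the dimension and width are large polynomials in the sample size. Theorem~\ref{t:clusters}(a) needs a narrow bandwidth, so it says nothing about softplus at $h=\sigma$. It also needs $n\ge\nu^{-1/\gamma}$, and we do not expect this exponent to be close to optimal. Theorem~\ref{t:clusters}(b) describes the limit, and Part (c) describes the early iterates, but we have not analyzed the test error in between.

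The effect appears only when the loss is extremely small, which takes exponentially many steps at a constant step-size. We do not claim that it governs networks trained for a typical length of time.

Lemma~\ref{l:pin} uses steps that are small compared with the width of the dip. Larger steps, or gradient noise, might carry units across it. It would be interesting to know whether they restore generalization for Swish and GELU, and whether the dichotomy survives when both layers are trained.

\appendix

\section{Proof of Lemma~\ref{l:init}}\label{a:init}

A unit fails to be tame with probability at most $2ne^{-(\log^2n)/2}$, and $\|g_i\|_\infty$ has mean at most $C\sqrt{\log n}$ and variance at most $1$. So Part 1 follows from the inequalities of Markov and Chebyshev. Part 2 follows from the Dvoretzky--Kiefer--Wolfowitz inequality and a union bound over $s$.

For Part 3, $m_s^0$ has mean zero. Since $\sigma^2p\le1$, it is a $C$-Lipschitz function of a standard Gaussian vector. So it exceeds $\frac14\log n$ in absolute value with probability at most $2e^{-c\log^2n}$.

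For Part 4, the function of $\rho$ that is being averaged is positively homogeneous and $C\sqrt n$-Lipschitz. It suffices to apply Hoeffding's inequality on an $n^{-2}$-net of the unit sphere. The net has at most $e^{3n\log n}$ points, and $p\ge n^{100}$. \qed

\section{Proof of Lemma~\ref{l:regular}}\label{a:regular}

Given the labels, the variables $g_{is}$, $\epsilon_s$ and $\xi_s$ are all independent.

\emph{Part 1.} By Hoeffding's inequality, the first claim fails with probability at most $2n^{-17\beta}$. For a fixed set $S$, the Gram matrix of $(\xi_s)_{s\in S}$ is within $C\sqrt{|S|\log n/d}$ of the identity in operator norm, except with probability $n^{-10|S|}$ \cite[Theorem 4.6.1]{Ver18}. A union bound over $S$ gives the second claim.

\emph{Properties (R1) and (R2).} Fix a unit $i$, and let $S_i=\{s:g_{is}>0\}$. The first half of (R1) fails with probability at most $n\eta=n^{-10}$. The second half is a Gaussian tail bound, since $\zeta_{is}$ is $2\sqrt d/(N\nu)$ times the sum of $\xi_s\cdot\sum_{q\in S_i\setminus\{s\}}\xi_q$ and a diagonal term controlled by \eqref{e:data}.

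For (R2), condition on $S_i$ and on $(\xi_q)_{q\in S_i}$. Except with probability $n^{-10}$, both $|S_i|$ and $\|\sum_{q\in S_i}\xi_q\|^2$ equal $\frac N2(1\pm C\log n/\sqrt n)$. For $s\notin S_i$, the triples $(\epsilon_s,g_{is},\zeta_{is})$ are then independent and identically distributed, with independent components. These are a uniform sign, a Gaussian conditioned to be negative, and a centered Gaussian of variance $4\|\sum_{q\in S_i}\xi_q\|^2/(N\nu)^2$. The last of these is within $C\log n/\sqrt n$ of $\zeta$ in total variation. So the conditional mean of the fraction in (R2) is the stated main term, up to $C\min\{r,1\}\log n/\sqrt n$.

Apply Bernstein's inequality to the polynomially many rectangles whose sides end at quantiles that are multiples of $n^{-2}$, and enclose every other rectangle between two of these. This gives (R2), except with probability $n^{-10}$. By Markov's inequality, with probability at least $1-C/n$, at most $n^{-5}p$ units fail (R1) or (R2).

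\emph{Property (R3).} Let $\mathcal V$ be the set of vectors with entries in $\{0,-1/n,\dots,-1\}$. On a good run it contains every $\psi^\epsilon(T)$, as well as the negatives of the cluster indicators. For a fixed $\psi\in\mathcal V$, a unit violates the inequality in (R3) with probability at most $n^{-10}$. This follows from Hoeffding's inequality at $n$ quantiles and monotonicity in $r$.

The units are independent, $|\mathcal V|\le(n+1)^n$ and $p\ge n^{100}$. So with probability at least $1-1/n$, every $\psi\in\mathcal V$ is violated by at most $2n^{-10}p$ units. Each coordinate of $\psi^\epsilon(T)$ is monotone in $T$, so the vector takes at most $n^2+1$ values during the run. Hence at most $Cn^{-8}p$ units fail (R3), and at least $(1-n^{-4})p$ units are regular.

\emph{Ordinary units and leaders.} Given the data, the $\omega_i$ are independent, and each is an average of $N$ uniform signs. Hoeffding's inequality gives $\Pr[|\omega_i|>\omega]\le2n^{-17\beta}$. Stirling's formula gives
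\[
\Pr[\epsilon\omega_i\ge4\omega]\ge\exp\big(-(8+o(1))N\omega^2\big)=n^{-272\beta-o(1)}.
\]
With probability at least $1-1/n$, the empirical fractions are within $n^{-10}$ of these probabilities. Discarding the units that are not regular completes the proof. \qed

\begin{thebibliography}{CWM+24}
\bibitem[ACJ96]{ACJ96} R. Abeyaratne, C. Chu and R. D. James. Kinetics of materials with wiggly energies. \emph{Philosophical Magazine A} 73, 1996.
\bibitem[CGS11]{CGS11} L. H. Y. Chen, L. Goldstein and Q.-M. Shao. \emph{Normal Approximation by Stein's Method}. Springer, 2011.
\bibitem[CL21]{CL21} N. S. Chatterji and P. M. Long. Finite-sample analysis of interpolating linear classifiers in the overparameterized regime. \emph{JMLR} 22, 2021.
\bibitem[CLB21a]{CLB21a} N. S. Chatterji, P. M. Long and P. L. Bartlett. When does gradient descent with logistic loss find interpolating two-layer networks? \emph{JMLR} 22, 2021. arXiv:2012.02409.
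\bibitem[CLB21b]{CLB21b} N. S. Chatterji, P. M. Long and P. L. Bartlett. When does gradient descent with logistic loss interpolate using deep networks with smoothed ReLU activations? \emph{COLT}, 2021. arXiv:2102.04998.
\bibitem[CWM+24]{CWM+24} Y. Cai, J. Wu, S. Mei, M. Lindsey and P. L. Bartlett. Large stepsize gradient descent for non-homogeneous two-layer networks: margin improvement and fast optimization. \emph{NeurIPS}, 2024.
\bibitem[CZW+25]{CZW+25} Y. Cai, K. Zhou, J. Wu, S. Mei, M. Lindsey and P. L. Bartlett. Implicit bias of gradient descent for non-homogeneous deep networks. \emph{ICML}, 2025. arXiv:2502.16075.
\bibitem[FCB22]{FCB22} S. Frei, N. S. Chatterji and P. L. Bartlett. Benign overfitting without linearity. \emph{COLT}, 2022.
\bibitem[FCB23]{FCB23} S. Frei, N. S. Chatterji and P. L. Bartlett. Random feature amplification: feature learning and generalization in neural networks. \emph{JMLR} 24, 2023.
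\bibitem[FVB+23]{FVB+23} S. Frei, G. Vardi, P. L. Bartlett, N. Srebro and W. Hu. Implicit bias in leaky ReLU networks trained on high-dimensional data. \emph{ICLR}, 2023.
\bibitem[GWWM23]{GWWM23} M. Glasgow, C. Wei, M. Wootters and T. Ma. Max-margin works while large margin fails: generalization without uniform convergence. \emph{ICLR}, 2023. arXiv:2206.07892.
\bibitem[HG16]{HG16} D. Hendrycks and K. Gimpel. Gaussian error linear units (GELUs). arXiv:1606.08415, 2016.
\bibitem[JT20]{JT20} Z. Ji and M. Telgarsky. Directional convergence and alignment in deep learning. \emph{NeurIPS}, 2020.
\bibitem[KCCG23]{KCCG23} Y. Kou, Z. Chen, Y. Chen and Q. Gu. Benign overfitting in two-layer ReLU convolutional neural networks. \emph{ICML}, 2023.
\bibitem[KCG23]{KCG23} Y. Kou, Z. Chen and Q. Gu. Implicit bias of gradient descent for two-layer ReLU and leaky ReLU networks on nearly-orthogonal data. \emph{NeurIPS}, 2023.
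\bibitem[LJL+24]{LJL+24} K. Lyu, J. Jin, Z. Li, S. S. Du, J. D. Lee and W. Hu. Dichotomy of early and late phase implicit biases can provably induce grokking. \emph{ICLR}, 2024.
\bibitem[LL20]{LL20} K. Lyu and J. Li. Gradient descent maximizes the margin of homogeneous neural networks. \emph{ICLR}, 2020.
\bibitem[MZC24]{MZC24} X. Meng, D. Zou and Y. Cao. Benign overfitting in two-layer ReLU convolutional neural networks for XOR data. \emph{ICML}, 2024.
\bibitem[PPP26]{PPP26} R. Petit, C. Poon and G. Peyr\'e. On the global convergence of gradient flow for wide shallow models beyond homogeneous nonlinearities. arXiv:2605.10775, 2026.
\bibitem[RGKZ21]{RGKZ21} M. Refinetti, S. Goldt, F. Krzakala and L. Zdeborov\'a. Classifying high-dimensional Gaussian mixtures: where kernel methods fail and neural networks succeed. \emph{ICML}, 2021. arXiv:2102.11742.
\bibitem[RZL17]{RZL17} P. Ramachandran, B. Zoph and Q. V. Le. Searching for activation functions. arXiv:1710.05941, 2017.
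\bibitem[Ver18]{Ver18} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem[XVS26]{XVS26} M. Xu, G. Vardi and I. Safran. To grok grokking: provable grokking in ridge regression. arXiv:2601.19791, 2026.
\bibitem[XWF+24]{XWF+24} Z. Xu, Y. Wang, S. Frei, G. Vardi and W. Hu. Benign overfitting and grokking in ReLU networks for XOR cluster data. \emph{ICLR}, 2024. arXiv:2310.02541.
\end{thebibliography}

\end{document}
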